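\documentclass[11pt]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\head}[1]{\vspace{0.2cm}\noindent\textbf{#1}\\}

\title{Self-Synchronization of Unbounded-State ANS Decoders and Evaluation of Their Error Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the basic forms of Asymmetric Numeral Systems (ANS), a codeword is one integer of unbounded size, and decoding begins at its low-order digits. This paper asks whether the decoder recovers when a fixed error $h$ is added to a large random codeword. Let $d+1$ be the rank of the multiplicative group generated by the coding probabilities $N_s/N$. When $N$ is a prime power or all $N_s$ are coprime to $N$, we prove that the decoder recovers from every error with probability one if and only if recovery always remains possible and $d\le2$. For $d\ge3$, which first occurs with four symbols, the recovery probability averaged over $h$ tends to zero. If the $N_s$ are coprime to $N$, $d=2$, and recovery always remains possible, as in an infinite family of ternary rANS tables, an error survives $t$ symbols with probability of order $1/\ln t$.
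\end{abstract}

\section{Introduction}
In conventional variable-length coding such as Huffman coding, a decoder disturbed by an error usually returns to the correct parsing by itself. Since the decoder has finitely many states, recovery occurs with probability one as long as it always remains possible \cite{GM}\cite{CGV}.

Asymmetric Numeral Systems (ANS) were proposed by Duda \cite{duda2009}\cite{duda2014}. Yamamoto and Iwata \cite{YI} contrast the ANS with arithmetic coding through the order in which the digits of a codeword are determined. They also analyze Asymmetric Binary Systems (ABS) and the range variant of ANS (rANS) with an integer variable of unlimited size. Their description suggests a question. The low-order digits of an arithmetic codeword are read last, so an error in them usually does little harm. Those of an ANS codeword are read first. If they are wrong, does the decoder find its way back?

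The ANS is often described as chaotic \cite{duda2009}\cite{SDB}. However, we know of no theorem that answers this question. The finite-state argument does not apply, because the ratio of the wrong state to the correct state can wander without bound.

In this paper, we show that this ratio performs a walk on a lattice whose dimension $d$ is determined by the multiplicative relations among the coding probabilities. For tables whose size is a prime power or is coprime to all symbol counts, we prove that the walk has the same threshold as P\'olya's random walk \cite{Polya}. If $d\le2$, recovery has probability one provided that it always remains possible. If $d\ge3$, the decoder is never self-synchronizing. For multiplicatively independent probabilities, the threshold lies between three and four symbols.

The closest earlier work is in number theory. An ANS decoder is a generalized Collatz map, and the use of random $N$-adic integers for such maps is classical \cite{Terras}\cite{MW}. The merging of the orbits of consecutive integers under the $3x+1$ map was studied by Garner \cite{Garner}. As reported in \cite{PT}, Duran proved that it occurs with density one, and \cite{PT} studies quantitative coalescence for generalized Collatz maps. The $3x+1$ map has two slopes and corresponds to $d=1$, where a one-dimensional martingale gives recurrence. Our contribution is the case $d\ge2$. There, zero drift decides nothing, since a martingale with bounded steps can be transient in the plane or recurrent in space \cite{GMMW}. Moreover, the wrong decoder is a deterministic function of the correct one. Our main estimate shows that the two nevertheless decorrelate outside a sparse set of lattice points. We combine it with the maximum principle of Lawler \cite{Lawler} and Kuo and Trudinger \cite{KT}, and with Lyapunov functions in the manner of Lamperti \cite{Lamperti}.

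We state the results in Section 2. We construct the walk in Section 3, study its recurrence in Section 4, and evaluate the error propagation in Section 5. Section 6 treats binary and ternary tables.

Throughout, $\mathcal S$ is a finite alphabet with $|\mathcal S|\ge2$, the counts $N_s$ are positive integers, $N=\sum_sN_s$, and $q(s)=N_s/N$. We write $\Z_B$ for the ring of $B$-adic integers and $\varphi$ for Euler's function. ``Uniform'' on $\Z_B$ or on its unit group refers to Haar measure. The letters $K$ and $c$ denote positive constants that may depend on the table and may change from line to line.

\section{Error propagation in ANS}
\subsection{Encoding and decoding procedures of ANS \cite{duda2014}\cite{YI}}

\head{A. Definition of decoding function}
A \emph{table} assigns a symbol $s(r)$ to each $r\in\{0,\dots,N-1\}$, using each $s$ exactly $N_s$ times. Let $D(r)$ be the number of $r'<r$ with $s(r')=s(r)$, and put
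\begin{align}
s(Nm+r):=s(r),\qquad D(Nm+r):=N_{s(r)}m+D(r). \label{dec}
\end{align}
A codeword $x_0$ is decoded by $s_t:=s(x_{t-1})$ and $x_t:=D(x_{t-1})$. In rANS, the residues of each symbol form an interval. The ABS with $p_1=N_1/N$ is the table $s(r)=\lceil(r+1)p_1\rceil-\lceil rp_1\rceil$. Since $|D(x)-q(s(x))x|\le N$ and $\max_sq(s)<1$, every integer $x$ satisfies
\begin{align}
|D^t(x)-q(s_1)\cdots q(s_t)\,x|\le K. \label{real}
\end{align}

\head{B. Definition of encoding function}
The encoding function $C_s(y)$ is the unique integer $x$ with $s(x)=s$ and $D(x)=y$. A sequence $s^T$ is encoded from an initial value $x_T$ by $x_{t-1}:=C_{s_t}(x_t)$.

\head{C. Definition of error propagation length}
For an integer error $h$, which we take positive by symmetry, let
\begin{align*}
\tau_h(x):=\min\{t: D^i(x)=D^j(x+h)\text{ for some }i,j\le t\},
\end{align*}
with $\min\emptyset=\infty$. The two outputs agree after at most $\tau_h(x)$ initial symbols are removed from each. On a residue class modulo $N^t$, the functions $D^i(x)$ and $D^j(x+h)$ are affine, so they agree identically or at no more than one point. Hence $\{x\ge1:\tau_h(x)>t\}$ has a natural density $\varepsilon_h(t)$, which equals $\Pr\{\tau_h(x)>t\}$ for uniform $x\in\Z_N$. Put $\varepsilon_h(\infty)=\lim_t\varepsilon_h(t)$.

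A table is \emph{self-synchronizing} if $\varepsilon_h(\infty)=0$ for all $h$. It is \emph{synchronizable} if, for all $h$, every residue class modulo a power of $N$ contains another such class on which $\tau_h$ is bounded. The second property says that recovery always remains possible, and it is necessary for the first.

\head{D. Definition of dimension}
Let $\mathcal G$ be the multiplicative group generated by the numbers $q(s)$. The \emph{dimension} of the table is $d:=\operatorname{rank}\mathcal G-1$. We have $d\le|\mathcal S|-1$, with equality when the $q(s)$ are multiplicatively independent. For example, the counts $(7,5,3,1)$ and $(12,10,7,3)$ both give $d=3$. We call a table \emph{coprime} if $\gcd(N_s,N)=1$ for all $s$.

\subsection{Self-synchronization of ANS}

\begin{theorem}\label{th1}
Assume that $N$ is a prime power or that the table is coprime. Then the table is self-synchronizing if and only if it is synchronizable and $d\le2$. If $d\ge3$, then
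\begin{align}
\lim_{H\to\infty}\frac1H\sum_{h=1}^H\varepsilon_h(\infty)=1. \label{avg}
\end{align}
\end{theorem}

\begin{theorem}\label{th2}
Assume that the table is coprime, and let $h\ge1$. If $d\ge3$, then $\varepsilon_h(\infty)>0$. If $d=2$ and the table is synchronizable, there are $c_h,K_h>0$ such that
\begin{align}
\frac{c_h}{\ln t}\le\varepsilon_h(t)\le\frac{K_h}{\ln t}\qquad(t\ge2). \label{rate}
\end{align}
\end{theorem}

\begin{theorem}\label{th3}
The following tables are self-synchronizing.
\begin{enumerate}[a.]
\item The ABS with rational $0<p_1<1/2$, and the binary rANS with coprime $N_0>N_1$.
\item The ternary rANS with counts $(N-5,3,2)$ in this order, where $N>31$ is a prime and $N\equiv1\pmod5$. These tables have $d=2$ and satisfy \eqref{rate}.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
These densities also control the codewords of an i.i.d.\ source with distribution $q$, on average over the length $T$. Fix $x_T=A\ge N$. Encoding then strictly increases the state, so an integer $x$ is the codeword of at most one sequence of any length. By \eqref{real}, that sequence has probability at most $(A+K)/x$, and $x\le(A+K)(\min_sq(s))^{-T}$. Summing $1/x$ over a set $\mathcal X$ of natural density $\delta$ gives
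\begin{align*}
\limsup_{n\to\infty}\frac1n\sum_{T=1}^n\Pr\{x_0(s^T)\in\mathcal X\}\le K_A\,\delta .
\end{align*}
This applies both to $\{\tau_h>t\}$ and to $\{\tau_h\le t\}$.
}\end{remark}

\section{The walk of two decoders}
Under the assumption of Theorem \ref{th1}, we can write $N=B^R$ and $N_s=B^{j_s}u_s$ with $\gcd(u_s,B)=1$ and $0\le j_s<R$. For a coprime table we take $B=N$. Otherwise $B$ is the prime dividing $N$.

If $x$ is uniform on $\Z_B=\Z_N$, then by \eqref{dec}, $s(x)$ has distribution $q$ and $D(x)$ is uniform given $s(x)$. Hence the decoded symbols are i.i.d.\ with distribution $q$.

\subsection{Digit-by-digit decoding procedure}

\head{A. Definition of a step}
A \emph{phase} is a pair $J=(j,\alpha)$ with $0\le j<R$ and $0\le\alpha<B^j$, and we write $j=j(J)$. A \emph{configuration} $(J,y)$ represents $x=\alpha+B^jy$. To read a digit, write $y=Bm+r$ with $0\le r<B$, and put $\alpha'=\alpha+B^jr$.
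\begin{enumerate}[a.]
\item If $j+1<R$, the new configuration is $((j+1,\alpha'),m)$.
\item If $j+1=R$, decode $s=s(\alpha')$, and represent $D(x)=B^{j_s}u_sm+D(\alpha')$ by a configuration with $j=j_s$.
\end{enumerate}
The new phase depends only on $(J,r)$, and the new $y$ is a unit multiple of $m$ plus a constant. For uniform $y$, the digits are therefore independent and uniform, and the phases form a finite Markov chain.

Let $\nu$ be the least common multiple of the periods of its closed classes, and let $M=B^\nu$. One \emph{step} reads $\nu$ digits. We keep only the phases reachable from $(0,0)$ in whole steps. Let $(J_n,y_n)$ be the configuration after $n$ steps, and let $Q_n$ be the product of $q(s)$ over the symbols decoded so far. Then
\begin{align}
y_n=\frac{U_ny_0+e_n}{M^n},\qquad \frac{U_n}{M^n}=Q_nB^{j(J_0)-j(J_n)},\qquad |e_n|\le KM^n. \label{aff}
\end{align}
Here $U_n$ is a product of at most $\nu n$ of the $u_s$, and $e_n$ is an integer. Both depend only on $J_0$ and $y_0\bmod M^n$. The bound on $e_n$ comes from \eqref{real}. For a coprime table there is one phase, and a step decodes one symbol.

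\head{B. The martingale of one decoder}
Each $g\in\mathcal G$ is uniquely a unit of $\Z_B$ times $B^{-\kappa(g)}$. The map $\kappa$ is a homomorphism with $\kappa(q(s))=R-j_s>0$, so $\Gamma:=\ker\kappa$ has rank $d$. Write $[g]$ for the image of $g$ in $\mathcal G\otimes\mathbb Q$, and take the quotient by the line through $\sum_sq(s)[q(s)]$. This gives a homomorphism $z:\mathcal G\to\mathbb Q^d$ such that the vectors $z(q(s))$ span $\mathbb Q^d$ and have mean zero under $q$. Since $\kappa$ does not vanish on that line, $z$ maps $\Gamma$ isomorphically onto a lattice.

Start from the phase $(0,0)$. Since $\kappa(Q_n)=\nu n-j(J_n)$, the number of decoded symbols is almost surely asymptotic to a constant times $n$. Thus $z(Q_n)/n\to0$ almost surely. By Anscombe's central limit theorem, $z(Q_n)/\sqrt n$ has a nondegenerate centered normal limit.

On the other hand, $z(Q_n)$ is a sum of a function of the phase and the digits of each step. Every closed class is reached with positive probability, so the stationary mean of this function vanishes on every closed class. The Poisson equation therefore has a rational solution $\chi$, that is,
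\[
v_n:=z(Q_{n+1}/Q_n)+\chi(J_{n+1})-\chi(J_n)
\]
has conditional mean zero given the first $n$ steps.

The above normal limit is a mixture of centered normal laws, whose covariances are the stationary covariances of $v_n$ on the closed classes. Comparing second and fourth moments in each direction shows that all these covariances are equal. We change coordinates in $\R^d$ so that they equal the identity $I$. Since the closed classes are aperiodic, there is $\theta<1$ such that, from every initial phase,
\begin{align}
\E[v_kv_k^{\top}]=I+O(\theta^k). \label{self}
\end{align}
We enlarge $\theta<1$ below when necessary.

\subsection{Joint procedure of two decoders}
Run two decoders for the same number of steps from $x$ and $x+h$, and mark the second by primes. By \eqref{aff}, $y'_n=a_ny_n+b_n$ with $a_n=U'_n/U_n$.

A \emph{state} is a quadruple $(J,J',a,b)$ in which $a$ is a unit, $aB^{j(J')-j(J)}\in\mathcal G$, and $b\in\Z_B$. We run it with uniform $y$ and $y'=ay+b$. The next state is a function of the present state and $y\bmod M$, so the states form a Markov chain. We denote the past up to step $n$ by $\mathcal F_n$. The \emph{position} of a state is
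\begin{align*}
Z:=z\bigl(aB^{j(J')-j(J)}\bigr)+\chi(J')-\chi(J).
\end{align*}
Since $y_n$ and $y'_n$ are each uniform given $\mathcal F_n$, the walk $Z_n$ is a martingale with bounded increments $\delta_n=v'_n-v_n$. A nonzero increment is called a \emph{move}.

By rationality, all positions lie in a lattice $\mathbb L$ containing $z(\Gamma)$. For fixed $(J,J')$, the multiplier $a$ ranges over a coset of $\Gamma$, and multiplying it by $\gamma\in\Gamma$ adds $z(\gamma)$ to $Z$. In particular, each position belongs to finitely many triples $(J,J',a)$.

Up to a null set, $\tau_h<\infty$ if and only if the chain reaches a \emph{diagonal} state $(J,J,1,0)$, whose position is $0$. Indeed, if $D^i(x)=D^j(x+h)$ on a residue class, the two slopes have the same value of $\kappa$. Both decoders then decode their next symbol on reading digit number $\kappa+R$, and their configurations agree afterwards. The converse is clear.

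\subsection{Correlation of two decoders}
From now until the end of Section 4, let $d\ge1$. Define $\Psi_k(J,J',a,b)=\E[v_kv_k'^{\top}]$. This makes sense for every unit $a\in\Z_B$, and it depends on $a,b$ only modulo $M^{k+1}$. We prove that, for a uniform unit $a$,
\begin{align}
\E_a\sup_{J,J',b}\|\Psi_k(J,J',a,b)\|\le K\theta^{2k}. \label{corr}
\end{align}
The supremum is needed because we have no control over $b$ along the walk. For large $k$, write $k=t+i$ with $t=\lfloor ck\rfloor$, where $c$ is so small that $2^i\ge M^{4t}$. The last $i$ steps give a bound summed over $b$, and the first $t$ steps spread $b$ out.

\head{A. The last $i$ steps}
Fix two initial phases and a matrix entry of $\Psi_i$. It has the form $\E[F(y)G(ay+b)]$, where $F$ and $G$ are bounded functions modulo $M^{i+1}$ whose conditional means modulo $M^i$ vanish. Their Fourier coefficients are thus supported on characters $\xi$ whose order $\omega$ divides $M^{i+1}$ but not $M^i$. There are at most $k^K$ such orders, and each satisfies $\omega\ge2^i$ and $\omega/\varphi(\omega)\le M$. The entry equals $\sum_\omega\psi_\omega(a,b)$, where
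\begin{align*}
\psi_\omega(a,b)=\sum_{\xi\text{ of order }\omega}\hat F(-a\xi)\,\hat G(\xi)\,\xi(b).
\end{align*}
We have $|\psi_\omega|\le K$ by the Cauchy--Schwarz inequality. For a uniform unit $a$, the character $-a\xi$ is uniform over the $\varphi(\omega)$ characters of order $\omega$. Hence, by Parseval's identity,
\begin{align}
W_\omega(a):=\sum_{b\bmod\omega}|\psi_\omega(a,b)|^2
=\omega\sum_{\xi\text{ of order }\omega}|\hat F(-a\xi)|^2|\hat G(\xi)|^2,\qquad \E_aW_\omega(a)\le K. \label{W}
\end{align}

\head{B. The first $t$ steps}
Group the $M^t$ residues of $y_0$ by the value of $(J_t,J'_t,U_t,U'_t)$. These values lie in a set of size at most $k^K$ that does not depend on $(a,b)$. Fix one value and one order $\omega$, and put $\tilde a=aU'_t/U_t$. By \eqref{aff},
\begin{align*}
b_t=(U'_tb+e'_t-\tilde ae_t)/M^t .
\end{align*}
Different residues in the group have different $e_t$, because $e_t\equiv-U_ty_0\pmod{M^t}$. If two of them give the same $b_t$ modulo $\omega$, then
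\begin{align}
\tilde af\equiv f'\pmod\omega\quad\text{for some integers with }0<|f|\le KM^t,\ |f'|\le KM^t. \label{res}
\end{align}
This condition does not involve $b$. Each pair $(f,f')$ admits at most $|f|$ values of $\tilde a$ modulo $\omega$. Therefore \eqref{res} has probability at most $KM^{3t}/\varphi(\omega)\le KM^{-t}$.

Now $\Psi_k(J,J',a,b)=\E\Psi_i(J_t,J'_t,a_t,b_t)$. Our group and order contribute $M^{-t}\sum\psi_\omega(\tilde a,b_t)$ to the chosen entry, the sum being over the group. This is always at most $K$ in absolute value. If \eqref{res} fails, the $b_t$ are distinct modulo $\omega$, and it is at most $(M^{-t}W_\omega(\tilde a))^{1/2}$ by the Cauchy--Schwarz inequality. Both bounds are independent of $b$. By \eqref{W}, the left side of \eqref{corr} is at most $k^KM^{-t/2}$, which proves \eqref{corr}.

\vspace{0.2cm}
Let $\mathcal E_k$ be the set of units $a$ for which the supremum in \eqref{corr} exceeds $\theta^k$. It is a union of classes modulo $M^{k+1}$, and its measure is at most $K\theta^k$.

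\subsection{Three properties of the walk}
Let $\mathcal B_k\subset\mathbb L$ be the set of positions of states with $a\in\mathcal E_k$. We show the following.
\begin{description}
\item[(H1)] If $Z_n\notin\mathcal B_k$, then $\E[\delta_{n+k}\delta_{n+k}^{\top}\mid\mathcal F_n]=2I+O(\theta^k)$.
\item[(H2)] $\mathcal B_k$ is invariant under $P_k\mathbb L$ for an integer $1\le P_k\le KM^k$. For each nonzero $e\in\mathbb L$, its density on every line $w+\Z e$ is at most $K_e\theta^k$.
\item[(H3)] Outside a finite set of positions, a move eventually occurs almost surely.
\end{description}

Property (H1) follows from \eqref{self} and the definition of $\mathcal E_k$.

For $\gamma\in\Gamma\setminus\{1\}$, let $\iota(\gamma)$ be the index, in the unit group, of the closed subgroup generated by $\gamma$. With $m=\varphi(B^2)$, the closed subgroup generated by $\gamma^m$ is $1+(\gamma^m-1)\Z_B$. This is standard for each prime factor of $B$, and the factors combine because their finite quotients have coprime orders. Since $\gamma$ is a positive rational, $\gamma^m\ne1$, and $\iota(\gamma)$ is at most the absolute value of the numerator of $\gamma^m-1$. Hence
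\begin{align}
\ln\iota(\gamma)\le K(1+|z(\gamma)|), \label{index}
\end{align}
and, for every unit $a$,
\begin{align}
\{n\in\Z:a\gamma^n\in\mathcal E_k\}\text{ has density at most }K\iota(\gamma)\theta^k. \label{line}
\end{align}
Since $z(\Gamma)$ has finite index in $\mathbb L$, applying \eqref{line} to each pair of phases gives (H2), with $P_k=[\mathbb L:z(\Gamma)]\,\varphi(M^{k+1})$.

Call a state \emph{frozen} if no move can ever occur from it. Suppose that the maps $\sigma_l(y)=a_ly+b_l$, $l=1,2$, give frozen states with the same phases $(J,J')$. Then $\sigma_2^{-1}\sigma_1$ and all its powers preserve the sequence $(v_n)$ generated from the phase $J$. By \eqref{self}, all powers of $a_1/a_2\in\Gamma$ belong to $\mathcal E_k$ for all large $k$. By \eqref{line}, $a_1=a_2$. Thus only finitely many positions carry a frozen state.

The states at any other position form a compact set, and the possibility of a move within $n$ steps is an open condition. So one $n$ serves all of them, and a move occurs within $n$ steps with probability at least $M^{-n}$. This proves (H3).

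\section{Recurrence and transience of the walk}
This section uses only (H1)--(H3) and the martingale property. All estimates are uniform over the states at a given position.

\subsection{Nondegeneracy of the moves}
Let $e_1,e_2,\dots$ now denote the successive moves. We prove that there are $m_0$ and $c>0$ such that, whenever $|Z_0|$ is sufficiently large,
\begin{align}
\E\bigl(\lambda\cdot(e_1+\dots+e_{m_0})\bigr)^2\ge c\qquad\text{for all unit vectors }\lambda. \label{ell}
\end{align}

Fix a large $k_0$. Consider pairs consisting of a sequence of translates $\mathcal B'_k$ of the sets $\mathcal B_k$ and a law of an infinite sequence of nonzero lattice vectors $e_i$, bounded by the maximal length of a move. Let $\mathcal P$ be the set of pairs for which, conditionally on each history $e_1,\dots,e_i$ of positive probability,
\begin{enumerate}[(i)]
\item $\E e_{i+1}=0$;
\item $\sum_{l=1}^{k+1}\E[e_{i+l}e_{i+l}^{\top}]\ge I$ whenever $k\ge k_0$ and $e_1+\dots+e_i\notin\mathcal B'_k$.
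\end{enumerate}
Each $\mathcal B_k$ has finitely many translates, so $\mathcal P$ is compact in the product topology. It is preserved by conditioning on a history and shifting. The moves of our walk, together with the sets $\mathcal B_k-Z_0$, have all their limit points in $\mathcal P$ as $|Z_0|\to\infty$. Here (i) follows from (H3) and optional stopping, and (ii) follows from (H1), because $\delta_{n+k}$ is zero or one of the first $k+1$ moves after time $n$.

Choose a member of $\mathcal P$ whose possible moves span a subspace $V$ of least dimension. Let $\mathcal P_V$ be the compact set of members whose moves lie in $V$. By minimality, the moves of each of them span $V$. By (i), the left side of \eqref{ell} equals $\sum_{i\le m_0}\E(\lambda\cdot e_i)^2$. Compactness therefore gives $m_0$ and $c$ such that \eqref{ell} holds with $2c$ on $\mathcal P_V$ for all unit $\lambda\in V$. It remains to show that $V=\R^d$.

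A bounded centered variable with variance at least $2c$ takes a value above a fixed positive constant. So, after any history, some block of $m_0$ moves advances by a fixed amount in any prescribed direction of $V$. Steering toward a target, we see that every point of $V$ is within a fixed distance $K$ of a possible value of some $e_1+\dots+e_i$.

Take a move $e\in V$. By (H2), the integers $n$ for which $ne$ is within distance $K$ of $\mathcal B'_k$ have density less than one when $k$ is large. Some possible history therefore ends outside $\mathcal B'_k$, and (ii) gives $V=\R^d$.

\subsection{Number of moves from a sparse set}
Let $\Omega$ be the set of lattice points in a ball of radius $L\ge1$ sufficiently far from the origin, and let $\mathcal A\subset\Omega$. We prove that
\begin{align}
\E[\text{number of moves from $\mathcal A$ before leaving $\Omega$}]\le KL|\mathcal A|^{1/d}. \label{abp}
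\end{align}
The argument is that of \cite{Lawler}\cite{KT}. We observe the walk after every $m_0$ moves and enlarge $\mathcal A$ by a bounded distance. By \eqref{ell}, it then suffices to count the visits to $\mathcal A$ of a walk whose conditional step laws belong to the compact set $\Pi$ of centered lattice laws with steps at most $K$ and covariance at least $cI$.

Let $u(y)$ be the supremum, over such walks from $y$, of the expected number of visits before leaving $\Omega$. It is finite, and $u=0$ outside $\Omega$. For each $y\in\Omega$ there is $\pi_y\in\Pi$ with $u(y)\le1_{\mathcal A}(y)+\E_{\pi_y}u(y+e)$.

Let $\Omega^+$ be the $K$-neighborhood of $\Omega$ in $\mathbb L$. If $|g|<\max u/\operatorname{diam}\Omega^+$, then $u(y)-g\cdot y$ attains its maximum over $\Omega^+$ at some $y\in\Omega$. At this point, $u(y)+g\cdot e-u(y+e)$ is nonnegative and has $\pi_y$-mean at most $1_{\mathcal A}(y)$. If $g$ and $g'$ give the same $y$, it follows that
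\begin{align*}
c|g-g'|^2\le\E_{\pi_y}\bigl((g-g')\cdot e\bigr)^2\le2K|g-g'|\,1_{\mathcal A}(y).
\end{align*}
So the ball of these vectors $g$ is covered by $|\mathcal A|$ sets of bounded diameter and finitely many points. Comparing volumes gives \eqref{abp}.

\subsection{Covariance at the exit from a ball}
Start at the center $w$ of such a ball, and let $\zeta$ be the exit time. It is finite by (H3), since $\E\sum_{n<\zeta}|\delta_n|^2\le KL^2$. Put $\Theta(y)=yy^{\top}-|y|^2I/d$. We prove that, for some $0<\eta\le1$ and all large $L$,
\begin{align}
\|\E\,\Theta(Z_\zeta-w)\|\le KL^{2-\eta}. \label{iso}
\end{align}
Take $k=\lfloor c\ln L\rfloor$ so that $P_k\le L$. Orthogonality of the increments and a shift of the index give
\begin{align*}
\E\,\Theta(Z_\zeta-w)=\E\sum_{n<\zeta}\Theta(\delta_n)=\E\sum_{n<\zeta}\Theta(\delta_{n+k})+O(k).
\end{align*}
If $Z_n\notin\mathcal B_k$, (H1) gives
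\[
\|\E[\Theta(\delta_{n+k})\mid\mathcal F_n]\|\le K\theta^k\,\E[|\delta_{n+k}|^2\mid\mathcal F_n].
\]
These $n$ contribute $O(\theta^kL^2)$ in total.

Among the other $n$, apart from at most $k$ of them, a nonzero term is a move made before $\zeta$ from within distance $Kk$ of $\mathcal B_k$. By (H2), the ball contains at most $Kk^d\theta^kL^d$ such points. By \eqref{abp}, these $n$ contribute $O(k+k\theta^{k/d}L^2)$. This proves \eqref{iso}.

\subsection{Return probabilities}
Fix a large $\rho_0$, and let $\mathcal O=\{w:|w|\le\rho_0\}$. From a position $w\notin\mathcal O$, we next observe the walk when it leaves the ball of radius $L=|w|^{1/2}$ about $w$. This \emph{sampled walk} leaves every bounded subset of the complement of $\mathcal O$ almost surely, since $\E|Z|^2$ grows by at least one per observation. The original walk cannot visit $0$ before the sampled walk enters $\mathcal O$.

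Let $\Phi$ be a function whose derivatives of order $l=2,3$ are $O(|w|^{-l-\mu})$. Taylor's formula and \eqref{iso} give
\begin{align}
\E\Phi(Z_\zeta)-\Phi(w)=\frac{\E|Z_\zeta-w|^2}{2d}\Bigl(\Delta\Phi(w)+O(|w|^{-2-\mu-\eta/2})\Bigr). \label{taylor}
\end{align}

For $d\ge3$, the function $\Phi=|w|^{-1/2}$ has $\Delta\Phi=-\frac12(d-\frac52)|w|^{-5/2}$. By \eqref{taylor}, it is a supermartingale along the sampled walk outside $\mathcal O$. Hence
\begin{align}
\Pr\nolimits_w\{\text{the walk ever visits }0\}\le(\rho_0/|w|)^{1/2}. \label{trans}
\end{align}

For $d=2$, the functions $\Phi_\pm=\ln|w|\pm|w|^{-\eta/4}$ have $\Delta\Phi_\pm=\pm(\eta/4)^2|w|^{-2-\eta/4}$. Thus $\Phi_-$ is a positive supermartingale and $\Phi_+$ is a submartingale. We stop them in $\mathcal O$ or beyond the radius $\rho/2$ and $\rho$, respectively. For $\rho\ge2|w|$, we obtain
\begin{align}
\Pr\nolimits_w\{\text{radius $\rho$ is reached before }\mathcal O\}&\le K\ln|w|/\ln\rho, \label{up}\\
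\Pr\nolimits_w\{\text{radius $\rho$ is reached before }0\}&\ge c/\ln\rho\qquad\text{if }|w|\ge8\rho_0. \label{low}
\end{align}

For $d=1$, the martingale $|Z|$ bounds the probability in \eqref{up} by $|w|/\rho$. Letting $\rho\to\infty$, we conclude that
\begin{align}
\Pr\{Z_n\in\mathcal O\text{ for infinitely many }n\}=1\qquad\text{if }d\le2. \label{rec}
\end{align}
This also holds for $d=0$, where $Z_n=0$.

\section{Evaluation of error propagation}
\subsection{Probability of recovery}
We prove Theorem \ref{th1}. Fix $h$. Every reachable state is reached from an integer $x$, so its $b=y'_n-ay_n$ lies in $\Z+a\Z$, which is discrete because $a$ is rational. By \eqref{aff}, $|b|\le h+K(1+a)$. Hence only finitely many reachable states have their position in $\mathcal O$.

If the table is synchronizable, each of these states reaches a diagonal state within a bounded number of steps, with probability bounded below. Therefore
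\begin{align}
\E[\text{number of times in $\mathcal O$ before reaching a diagonal state}]<\infty. \label{visits}
\end{align}
For $d\le2$, \eqref{rec} and \eqref{visits} give $\varepsilon_h(\infty)=0$.

Now let $d\ge3$, and choose $h$ uniformly from $\{1,\dots,H\}$. For fixed $n$, the residues of $x$ and $x+h$ modulo $M^n$ become independent as $H\to\infty$. So $Z_n$ converges in law to the difference $\tilde Z_n$ of two independent copies of $v_0+\dots+v_{n-1}$. Recovery implies that the walk is at $0$ at some time after $n$. By \eqref{trans}, for every $\rho>\rho_0$,
\begin{align*}
\limsup_{H\to\infty}\frac1H\sum_{h=1}^H(1-\varepsilon_h(\infty))\le\Pr\{|\tilde Z_n|\le\rho\}+(\rho_0/\rho)^{1/2}.
\end{align*}
The first term vanishes as $n\to\infty$, by the normal limit in Section 3.1. Letting $\rho\to\infty$ gives \eqref{avg}. In particular the table is not self-synchronizing, and Theorem \ref{th1} is proved.

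\subsection{Waiting time for a move in coprime tables}
In the rest of this section, the table is coprime and $d\ge1$. A state is now a map $\sigma(y)=ay+b$ with position $z(a)$, and $\tau_h$ is almost surely the first time at which the state is the identity. We prove that
\begin{align}
\E[\text{time until the next move}]\le K(1+|z(a)|)\qquad\text{if }a\ne1. \label{wait}
\end{align}

Put $f(y)=N_{s(y)}$. For any affine map $\sigma$ with a unit multiplier, define its \emph{depth} as the least $j\ge0$ such that $f(D^j\sigma y)\ne f(D^jy)$ for some $y$, or $\infty$ if there is none. It is the earliest time at which a move is possible. The maps of depth at least $j$ form a closed subgroup. So composing with a map of strictly larger depth does not change the depth.

Let $\sigma_r$ be the next state when $y\equiv r\pmod N$. If $\sigma$ has positive depth, that depth is one more than the least depth of the $\sigma_r$. Call a map of finite positive depth \emph{steady} if all the $\sigma_r$ have the same depth. We have $(\sigma\tilde\sigma)_r=\sigma_{r'}\tilde\sigma_r$ with $r'=\tilde\sigma(r)\bmod N$. Hence $\sigma\tilde\sigma$ is steady if $\sigma$ is steady and $\tilde\sigma$ has larger depth.

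\head{A. Translations}
Let $\mathcal I_j$ be the set of $\beta$ for which $y\mapsto y+\beta$ has depth at least $j$. It is a closed additive subgroup of $\Z_N$, and hence an ideal. If $N\mid\beta$, the next states are the translations by $f(r)\beta/N$. They have equal depths, because the $f(r)$ are units.

By compactness, $\mathcal I_{j_0}\subset\mathcal I_\infty+N\Z_N$ for some $j_0\ge1$. So every translation of finite depth at least $j_0$ is steady.

We also note that $\mathcal I_\infty$ contains no nonzero integer. Suppose that $\mathcal I_\infty\cap\Z=g\Z$ with $g>0$. Taking $\beta=\operatorname{lcm}(g,N)$ gives $g/\gcd(g,N)\in g\Z$, so $g$ is a unit of $\Z_N$. Then $\mathcal I_\infty=\Z_N$ and $f$ is constant, which contradicts $d\ge1$.

\head{B. General states}
If a map with multiplier $a\in\Gamma\setminus\{1\}$ has depth greater than $k\ge1$, all its powers have $\Psi_k=I$. Then all powers of $a$ lie in $\mathcal E_k$. By \eqref{index} and \eqref{line}, the largest depth $j^*$ for this multiplier is at most $K(1+|z(a)|)$.

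Let $\sigma^*$ attain $j^*$. Any map with multiplier $a$ and depth $j\in[j_0,j^*)$ is a translation of depth $j$ composed with $\sigma^*$, so it is steady. Thus the depth decreases surely while it lies in $[j_0,j^*)$. At each of the at most $j_0+1$ other depths, the depth decreases or a move occurs with probability at least $1/N$. So a move occurs within $j^*+1$ steps with probability at least $N^{-j_0-1}$, which proves \eqref{wait}.

\subsection{Length of error propagation in coprime tables}
We prove Theorem \ref{th2}. Since $h\notin\mathcal I_\infty$, a first move occurs with positive probability, necessarily before recovery. At any $w\ne0$, the next move is centered, so some possible move $e$ has $w\cdot e\ge0$ and increases $|w|^2$ by at least $c$. Hence the walk reaches the radius $8\rho_0$ before recovery with positive probability.

For $d\ge3$, \eqref{trans} now gives $\varepsilon_h(\infty)>0$. For $d=2$, reaching the radius $Kt$ takes more than $t$ steps if $K$ is large, so \eqref{low} gives the lower bound in \eqref{rate}.

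For the upper bound, consider an excursion outside $\mathcal O$, of length $\ell$. It starts within a bounded distance of $\mathcal O$. Before returning or reaching the radius $\rho$, it makes $O(\rho^2)$ moves on average. By \eqref{wait}, this takes $O(\rho^3)$ steps on average. From \eqref{up} with $\rho=n^{1/4}$,
\begin{align*}
\Pr\{\ell>n\}\le\frac K{\ln\rho}+\frac{K\rho^3}n\le\frac K{\ln n},
\end{align*}
and so $\E\min(\ell,t)\le Kt/\ln t$. These bounds hold conditionally on the past. By \eqref{visits}, both the number of excursions and the time spent in $\mathcal O$ before recovery have finite means. Therefore
\[
t\,\varepsilon_h(t)\le\E\min(\tau_h,t)\le K_ht/\ln t,
\]
which completes the proof.

\section{ABS and rANS with two or three symbols}
We prove Theorem \ref{th3}. All its tables are coprime, with $p_1=N_1/N$ in lowest terms for the ABS, and they have $d\le2$. When the decoders output $s$ and $s'$, the multiplier $a$ is multiplied by $N_{s'}/N_s$. At a reachable state with $a=1$, the two decoders differ by an integer. So it suffices to show two things: $a=1$ can be reached from every state, and the identity can be reached from every difference $h\ge1$.

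We use the following observation. If $s(x)=s(x+h)=s$, the next difference is the number of occurrences of $s$ in $[x,x+h)$. It is smaller than $h$ if this interval contains another symbol.

\subsection{Binary tables}
Here the moves are $\pm z(N_1/N_0)$. By \eqref{wait} and the martingale property, both are possible as the next move whenever $a\ne1$. So $a=1$ can be reached. Since $N_0>N/2$, for every $h$ some $x$ has $s(x)=s(x+h)=0$.

For rANS, let the symbol $0$ come first. The other order follows by $x\mapsto-1-x$. The observation reduces the difference to $h\le N_0$. Choose integers with $N_0m+h=Nk$, and put $x=Nm-1$. Then
\begin{align*}
x&\mapsto N(m-k)+h-1\mapsto N_1k-1,\\
x+h&\mapsto Nk-1\mapsto N_1k-1 .
\end{align*}

For the ABS, let $h\ge2$. If $hp_1\ge1$, every interval of length $h$ contains the symbol $1$. Otherwise each contains it at most once, and $s(x+1)=1$ forces $s(x)=s(x+h)=0$. In both cases the difference can be reduced, so we may take $h=1$. Choose $N_0m-1=Nk$ and $x=Nm-1$. Then
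\begin{align*}
x\mapsto Nk\mapsto N_1k,\qquad x+1\mapsto N(m-k)-1\mapsto N_1k .
\end{align*}
For both tables the two outputs are $01$ and $10$ in some order, so the identity is reached.

\subsection{Ternary tables}
Let $(N_1,N_2,N_3)=(N-5,3,2)$. The integer $(N-5)/2>1$ and the number $3/2$ are multiplicatively independent, so $d=2$.

\head{A. Return to $a=1$}
In this part we use the norm in which the six ratios $N_{s'}/N_s$ are the unit vectors of a triangular lattice. Modulo $N$, the multipliers with $|Z|^2\in\{1,3\}$ are
\[
-\tfrac53,\quad-\tfrac52,\quad\tfrac32,\quad\tfrac{25}6,\quad-\tfrac9{10},\quad-\tfrac4{15}
\]
and their inverses. None of them is $\pm1$, since $N>31$.

Suppose that $r\mapsto ar+b$ maps the interval $\mathcal X_s$ of a symbol onto itself modulo $N$. Then $|\mathcal X_s\cap(\mathcal X_s+a)|=N_s-1$. As $2\le N_s\le N-2$, this forces $a\equiv\pm1$.

Let $a\not\equiv\pm1$, and draw an edge $s\to s'$ for each possible output pair with $s\ne s'$. Every vertex has an outgoing edge. Every edge lies on a cycle, because both outputs have distribution $q$. So the graph contains a 3-cycle or two 2-cycles. In either case some possible move is within $60^\circ$ of $-Z$. It decreases $|Z|^2$ by at least $|Z|-1$.

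If $a\equiv\pm1$ and $Z\ne0$, then $|Z|^2\ge4$. Some possible next move increases $|Z|^2$ by at most one, and afterwards $a\not\equiv\pm1$. If the walk is not already closer to $0$, one more move gives a squared norm of at most $|Z|^2+2-\sqrt{|Z|^2+1}<|Z|^2$. Hence $|Z|\le1$ can be reached.

At $a=N_s/N_1$ with $s\in\{2,3\}$, two consecutive residues in $\mathcal X_s$ have images that differ by $-N_s/5$. If both images were among the five residues outside $\mathcal X_1$, then $N$ would divide $N_s+5i$ for some $|i|\le4$, which is impossible. So the output pair $(s,1)$ is possible, and it gives $a=1$. The case $a=N_1/N_s$ is symmetric. From $a=(3/2)^{\pm1}$, a move within $60^\circ$ of $-Z$ leads to $a=1$ or to one of these four cases.

\head{B. Removal of the difference}
A difference $h>5$ can be reduced by the observation with $s=1$. For $h\le N_1$ take $x\equiv N_1-1$, and for $h>N_1$ use $N_1>N/2$. Finally write $N=5n+1$. Direct substitution gives the following values.
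\begin{center}
\begin{tabular}{c|c|c|c|c}
$h$&$s$&$y$&$C_1(C_s(y))$&$C_s(C_1(y))$\\ \hline
1&2&$6n-5$&$(2n+1)N-6$&$(2n+1)N-5$\\
2&2&$12n-10$&$(4n+1)N-7$&$(4n+1)N-5$\\
3&3&$6n-5$&$(3n+1)N+1$&$(3n+1)N-2$\\
4&2&$6n-4$&$(2n+1)N$&$(2n+1)N-4$\\
5&2&$0$&$N$&$N-5$
\end{tabular}
\end{center}
In each row, the last two integers differ by $h$, and they decode to $y$ in two steps with equal slopes. Hence the identity can be reached, and Theorem \ref{th3} follows from Theorems \ref{th1} and \ref{th2}.

\begin{remark}{\rm
Synchronizability cannot be omitted from Theorem \ref{th1}. Consider a ternary rANS with $d=2$ and odd counts, such as $(7,3,1)$. Then $D(x)-x$ modulo $2$ depends only on $s(x)$. Equal slopes force the two outputs to contain each symbol equally often. Hence $\varepsilon_h(\infty)=1$ for every odd $h$.
}\end{remark}

\section{Conclusions}
In this paper, we evaluated the propagation of an additive error through an ANS decoder with an unbounded state. When $N$ is a prime power or the table is coprime, a synchronizable table is self-synchronizing exactly when its probabilities generate a group of rank at most three. For synchronizable coprime tables of rank three, recovery is certain but very slow, with a tail of order $1/\ln t$.

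We did not treat the remaining tables with composite $N$ or the ABS with irrational $p_1$, and we gave no general test for synchronizability. The stream rANS and the tabled variant of ANS renormalize their states and have finite-state decoders, so the above threshold does not apply to them.

\end{document}
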